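# From Sparsity To Discontinuity

Claude

*Autonomous unpublished manuscript*

## Abstract

On normalised data of margin $\gamma$ the perceptron builds a consistent classifier from at most $\kappa=\gamma^{-2}$ training points. We show that in an infinite dimensional feature space no continuous learner has a guarantee of this kind. For $\gamma<1/\sqrt2$, a continuous learner with at most $r$ errors on every training set of size $m$ and margin $\gamma$ needs $m-r$ support vectors in the worst case, and this is exact. We then measure the discontinuity that sparsity forces. Let $\gamma\le1/2$ and $36\kappa\le k\le m/4$. Among learners that attain margin $\gamma/2$ from $k$ points, by a dual expansion or any other compression scheme, the smallest worst case jump is an angle of order $\sqrt{\kappa/k}$. Finally, for fixed $\gamma\le1/\sqrt2$ and iid data from the worst distribution, a support set that is robust to perturbations of size $\delta\le1$ has optimal expected size $m^{\Theta(\delta)}$, up to constant factors.

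## 1 Introduction

The perceptron and the support vector machine (SVM) each have a virtue that the other lacks. Graepel, Herbrich and Williamson [6] observed that Novikoff's theorem [15] makes the perceptron *sparse*: on normalised data of margin $\gamma$ its solution involves at most $\kappa=\gamma^{-2}$ training points, however many there are. They turned this into a generalisation bound by the compression argument of [12], and showed by example that the SVM has no comparable guarantee. The SVM solution, for its part, is *continuous* in the data, whereas the perceptron can jump when a point crosses one of its intermediate hyperplanes.

The generalisation bounds have since been sharpened for both algorithms [7, 8], and sparse approximations of the SVM are known with matching lower bounds [2, 3, 5]. Those lower bounds depend on the margin and the accuracy, but not on the sample size $m$. Lower bounds that grow with $m$ concern the SVM in particular, on noisy or high dimensional data [10, 16]. This leaves open whether some other learner has both virtues. There is reason to hope so. The SVM solution in the example of [6] can be rewritten using two points, and in an orthonormal basis soft thresholding gives sparse approximations that are continuous.

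In this paper we show that the hope is unfounded: *in the worst case, a continuous learner saves a support vector only by accepting a training error.* This holds in feature spaces of high dimension at every margin below $1/\sqrt2$. For learners that retain half of the margin we also determine, up to a constant factor, how large the jumps must be, even if the classifier is reconstructed from the selected points in an arbitrary way.

We know of no earlier result of this kind for dual sparsity. The closest are a conflict between feature sparsity and stability under replacement of an example [17], and the discontinuity of *best* approximation by neural networks [11]. Our learners need not be best in any sense. Our fixed point arguments are relatives of the topological proofs that limit set agreement [9] and replicable learning [1].

Section 2 fixes the setting, and Section 3 treats continuous learners. The size of the jumps is determined in Section 4. Section 5 shows that the conflict is also felt on iid samples.

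## 2 Learners in Dual Space

We consider linear classifiers through the origin of the feature space $\mathcal K=\ell_2$. As recommended in [6] the data are normalised, and we absorb the labels by writing $z_i=y_i\phi(x_i)/\|\phi(x_i)\|$.¹ A training set is thus a tuple $Z=(z_1,\dots,z_m)$ of unit vectors. A classifier $w$ *errs* on $z_i$ if $\langle w,z_i\rangle\le0$, and is *consistent* if it makes no error. Its margin, and the distance between two training sets, are

$$\Gamma_Z(w)=\min_i\frac{\langle w,z_i\rangle}{\|w\|},\qquad d(Z,Z')=\max_i\|z_i-z_i'\|.$$

Let $\mathcal Z_\gamma$ consist of all training sets of size $m$ on which some classifier has margin at least $\gamma$.

**Definition 1 (Sparse Learner).** A *learner* is a map $A:\mathcal Z_\gamma\to\mathcal K\setminus\{0\}$. It is *$k$-sparse* if every $A(Z)$ is a linear combination of at most $k$ points of $Z$. It *attains margin* $\Gamma$ if $\Gamma_Z(A(Z))\ge\Gamma$ for all $Z\in\mathcal Z_\gamma$.

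The coefficients may have either sign, and the shortest expansion of $A(Z)$ is the one that counts. By Novikoff's theorem the perceptron is consistent and $\lfloor\kappa\rfloor$-sparse.

**Definition 2 (Compression Scheme).** A learner is a *compression scheme of size $k$* if there are finitely many Borel maps $\rho_\sigma:\mathcal K^k\to\mathcal K$ such that every $A(Z)$ equals $\rho_\sigma(z_{i_1},\dots,z_{i_k})$ for some $\sigma$ and some indices $i_1,\dots,i_k$, not necessarily distinct.

Here $\sigma$ is side information, whose range may depend on $m$. The output need not lie in the span of the data.

Up to scaling, the SVM solution is the point $v(Z)$ of least norm in the convex hull of $Z$. We recall its standard properties.

**Lemma 1 (Continuity of the SVM).** *For $Z,Z'\in\mathcal Z_\gamma$ we have $\|v(Z)\|\ge\gamma$, $\langle v(Z),z_i\rangle\ge\|v(Z)\|^2$ for all $i$, and*

$$\|v(Z)-v(Z')\|^2\le2\,d(Z,Z').$$

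*Proof.* Write $v=v(Z)$, $v'=v(Z')$ and $\delta=d(Z,Z')$. A unit vector of margin $\gamma$ has inner product at least $\gamma$ with $v$, so $\|v\|\ge\gamma$. Minimality gives $\langle v,u-v\rangle\ge0$ for all $u$ in the hull of $Z$, which proves the second claim. Some such $u$ lies within $\delta$ of $v'$, so $\langle v,v'-v\rangle\ge-\delta$. Adding the symmetric inequality proves the third. $\square$

## 3 Continuous Learners Are Not Sparse

Suppose a learner is both continuous and sparse. We let each training point turn away from the others according to how much the learner relies on it. Brouwer's theorem then yields a training set on which the learner relies on a point that has turned too far to be of use.

**Theorem 1 (Sparsity of Continuous Learners).** *Let $0<\gamma<1/\sqrt2$ and $0\le r<m$. If a continuous $k$-sparse learner makes at most $r$ errors on every $Z\in\mathcal Z_\gamma$, then*

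$$k\ge m-r.$$

*Proof.* Assume $k\le m-r-1$. Take orthonormal vectors $a,c,e_1,\dots,e_m$ and $\varepsilon>0$ with $(1-\varepsilon^2)/2\ge\gamma^2$. For $t\in[0,1]^m$ let $Z(t)$ consist of

$$z_i(t)=\sqrt{1-\varepsilon^2}\left(a\sin\frac{\pi t_i}2+c\cos\frac{\pi t_i}2\right)+\varepsilon e_i.$$

The classifier $a+c$ shows that $Z(t)\in\mathcal Z_\gamma$. The expansion $A(Z(t))=\sum_i\alpha_i(t)z_i(t)$ is unique, with $\alpha_i(t)=\langle A(Z(t)),e_i\rangle/\varepsilon$. Hence the coefficients are continuous in $t$, and at most $k$ of them are non-zero.

Let $\Sigma$ be the set of $t\in[0,1]^m$ with at most $k$ non-zero coordinates, and put

$$\beta_i(t)=|\alpha_i(t)|\,(1-t_i).$$

For $t\in\Sigma$ these numbers cannot all vanish. Otherwise $A(Z(t))$ would be a combination of points with $t_j=1$. Such points are orthogonal to every point with $t_i=0$, and there are at least $m-k\ge r+1$ of the latter. Therefore

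$$F(t)=\frac{\beta(t)}{\max_i\beta_i(t)}$$

is a continuous map from $\Sigma$ to $\Sigma$.

Let $t_{(k+1)}$ be the $(k+1)$-st largest coordinate of $t$, and set $R(t)_i=\max\{t_i-t_{(k+1)},0\}$. Then $R$ maps the cube continuously into $\Sigma$ and is the identity on $\Sigma$. By Brouwer's theorem $F\circ R$ has a fixed point $t$. It lies in $\Sigma$, so $F(t)=t$. Some coordinate of $F(t)$ equals one, say $t_i=1$. But then $\beta_i(t)=0$ and $F(t)_i=0$, a contradiction. $\square$

Both numbers in the theorem are sharp. The SVM trained on the first $m-r$ points is continuous, is $(m-r)$-sparse and makes at most $r$ errors. For $\gamma>1/\sqrt2$ any two training points form an acute angle, so $A(Z)=z_1$ is continuous and consistent.

The proof uses only $m+2$ dimensions, and its training sets are linearly independent. For a learner whose outputs lie in the span of the data, the coefficients are continuous near such a training set. It therefore needs $m-r$ support vectors throughout a non-empty open subset of $\mathcal Z_\gamma$.

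For consistent learners that respect permutations and rotations, the symmetric training set $Z(0)$ already forces all $m$ points into the expansion. The perceptron escapes because the order of the data breaks the symmetry. Theorem 1 says that no continuous way of breaking it will do.

## 4 Main Result

A sparse learner must jump, and we now ask by how much.

**Definition 3 (Jump).** The *jump* of a learner is

$$J(A)=\lim_{\delta\to0}\ \sup\left\{\angle\big(A(Z),A(Z')\big):Z,Z'\in\mathcal Z_\gamma,\ d(Z,Z')\le\delta\right\}.$$

Thus $J(A)=0$ exactly when the direction of $A(Z)$ is uniformly continuous. By Lemma 1 this is the case for the SVM.

To obtain the right dependence on the margin we use several copies of the construction of Section 3. Fix an integer $B$ with $1\le B\le\min\{\kappa/4,m\}$. Split the indices into blocks $I_1,\dots,I_B$, each of size at least $N=\lfloor m/B\rfloor$. Let $E$ be a Euclidean space with orthonormal basis $a_b,c_b$ for $b\le B$ and $e_i$ for $i\le m$. In this section $Z(t)$ consists of

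$$z_i(t)=\frac1{\sqrt2}\left(a_b\sin\frac{\pi t_i}2+c_b\cos\frac{\pi t_i}2+e_i\right),\qquad i\in I_b. \tag{1}$$

The classifier $\sum_b(a_b+c_b)$ has margin at least $1/(2\sqrt B)\ge\gamma$ on every $Z(t)$. Moreover, $d(Z(t),Z(t'))\le2\|t-t'\|_\infty$.

**Lemma 2 (Fixed Point Lemma).** *For every $\theta\in(0,1)$ there is a finite set $G\subset[0,1]^m$ with the following property. Suppose each $t\in G$ is assigned a vector $w(t)=\sum_i\alpha_i(t)z_i(t)$ with at most $k$ non-zero coefficients, such that $\langle w(t),z_i(t)\rangle\ge\Gamma>0$ for all $i$. Then some $t,t'\in G$ satisfy $\|t-t'\|_\infty\le2\theta$ and*

$$\|w(t)-w(t')\|\ge\frac{\Gamma}{\sqrt{2k}}\left(B-\frac kN-2k\theta\right).$$

*Proof.* Let $\Pi$ be the compact convex set of all $p\in[0,1]^m$ whose coordinates sum to one in each block. Define

$$t_i(p)=\min\left\{1,\ \max\left\{0,\frac{p_i-1/N}\theta\right\}\right\}.$$

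Cover $\Pi$ by finitely many open $\ell_\infty$ balls of radius $\theta^2$ with centres $p^j\in\Pi$. Let $(\psi_j)$ be a continuous partition of unity on $\Pi$ with $\psi_j$ vanishing outside the $j$-th ball. Put $t^j=t(p^j)$ and let $G$ be the set of these vectors. Given an assignment, write $\alpha^j=\alpha(t^j)$.

Every block $I_b$ contains an index $i$ with $p_i^j\le1/N$, and hence with $t_i^j=0$. For this index (1) gives

$$\Gamma\le\langle w(t^j),z_i(t^j)\rangle=\frac12\alpha_i^j+\frac12\sum_{l\in I_b}\alpha_l^j\cos\frac{\pi t_l^j}2\le s_b^j,
\qquad\text{where}\quad s_b^j=\sum_{l\in I_b:\ t_l^j<1}|\alpha_l^j|.$$

For each $i\in I_b$ put $f_i^j=|\alpha_i^j|/s_b^j$ if $t_i^j<1$, and $f_i^j=0$ otherwise. Then $f^j\in\Pi$ and

$$|\alpha_i^j|\ge\Gamma f_i^j. \tag{2}$$

By Brouwer's theorem there is a $p\in\Pi$ with $p=\sum_j\psi_j(p)f^j$. Call $j$ *near* if $\psi_j(p)>0$. If we had $p_i>1/N+2\theta$, then every near $j$ would satisfy $p_i^j>1/N+\theta$. This gives $t_i^j=1$ and $f_i^j=0$, and so $p_i=0$. Consequently $p_i\le1/N+2\theta$ for all $i$.

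Fix a near $j$ and let $S$ be the support of $\alpha^j$. Then

$$\sum_{i\notin S}p_i\ge D:=B-\frac kN-2k\theta.$$

Since $p$ is an average of near vectors $f^l$, some near $l$ has $\sum_{i\notin S}f_i^l\ge D$. By (2), $\sum_{i\notin S}|\alpha_i^l|\ge\Gamma D$.

For $i\notin S$ the $e_i$-coordinate of $w(t^l)-w(t^j)$ is $\alpha_i^l/\sqrt2$, and at most $k$ of these coordinates are non-zero. The Cauchy–Schwarz inequality gives $\|w(t^l)-w(t^j)\|\ge\Gamma D/\sqrt{2k}$. Finally, $\|p^j-p^l\|_\infty\le2\theta^2$ implies $\|t^j-t^l\|_\infty\le2\theta$. $\square$

A compression scheme may leave the span of the points it selects. The next lemma shows that this does not help if the data are suitably placed in $\mathcal K$. Rotating the data to confine an algorithm to a span is a familiar device from lower bounds in optimisation [14].

**Lemma 3 (Embedding Lemma).** *Let $A$ be a compression scheme of size $k$, let $G\subset[0,1]^m$ be finite and let $\varepsilon>0$. There is a linear isometry $Q:E\to\mathcal K$ such that, for every $t\in G$, the normalised output $u(t)$ of $A$ on $QZ(t)$ has $Q^*u(t)$ within $\varepsilon$ of the span of at most $k$ points of $Z(t)$.*

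*Proof.* Let $Q$ be a uniformly random isometry into $\mathbb R^n\subset\mathcal K$, where $n>k+\dim E$. Fix $t\in G$, side information $\sigma$ and indices $i_1,\dots,i_k$. Let $V$ be the span of $z_{i_1}(t),\dots,z_{i_k}(t)$. Let $u$ be the vector $\rho_\sigma(Qz_{i_1}(t),\dots,Qz_{i_k}(t))$, normalised unless it is zero.

The vector $u$ depends only on the restriction of $Q$ to $V$. Given that restriction, the image $Qf$ of a unit vector $f\perp V$ is uniform on the unit sphere of a subspace of dimension at least $n-k$. Hence $\mathbf E\langle u,Qf\rangle^2\le1/(n-k)$. Summing over an orthonormal basis of the complement of $V$ in $E$ yields

$$\mathbf E\,\operatorname{dist}(Q^*u,V)^2\le\frac{\dim E}{n-k}.$$

The number of choices of $(t,\sigma,i_1,\dots,i_k)$ is finite and independent of $n$. For large $n$ the sum of these expectations is below $\varepsilon^2$, so some $Q$ serves all choices at once. $\square$

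**Theorem 2 (Jump Bound).** *Let $\gamma\le1/2$. Suppose $A$ attains margin $\Gamma>0$ and is either $k$-sparse or a compression scheme of size $k$.*

1. *If $k<m$ then $J(A)>0$.*
2. *If $\kappa\le m$ and $k\le m/4$ then $J(A)\ge\dfrac{\Gamma\kappa}{23\sqrt k}$.*

*Proof.* Fix $0<\theta<\Gamma$ and take $G$ from Lemma 2. For a compression scheme take $Q$ from Lemma 3 with $\varepsilon=\theta$. For a sparse learner take any isometry $Q$. In both cases the normalised output $u(t)$ on $QZ(t)$ has $Q^*u(t)$ within $\theta$ of a combination $w(t)$ of at most $k$ points of $Z(t)$. It follows that

$$\langle w(t),z_i(t)\rangle\ge\langle u(t),Qz_i(t)\rangle-\theta\ge\Gamma-\theta.$$

Lemma 2 now provides two training sets at distance at most $4\theta$ for which

$$\angle\big(u(t),u(t')\big)\ge\|u(t)-u(t')\|\ge\frac{\Gamma-\theta}{\sqrt{2k}}\left(B-\frac kN-2k\theta\right)-2\theta.$$

Letting $\theta\to0$ we obtain

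$$J(A)\ge\frac\Gamma{\sqrt{2k}}\left(B-\frac kN\right). \tag{3}$$

The first claim is the case $B=1$, $N=m$. For the second take $B=\lfloor\kappa/4\rfloor\ge\kappa/8$. Since $N\ge m/(2B)$ we have $k/N\le B/2$, and (3) is at least $\Gamma\kappa/(8\sqrt{8k})$. $\square$

The matching learner is a greedy perceptron. Its analysis follows that of the Frank–Wolfe methods in [2, 5], and we include it for completeness.

**Lemma 4 (Greedy Perceptron).** *If $k\ge36\kappa$, there is a learner that is $k$-sparse, is a compression scheme of size $k$, attains margin $\gamma/2$ and has jump at most $5\sqrt{\kappa/k}$.*

*Proof.* Start from $w_0=0$ and let $w_{s+1}=w_s+z_{i_s}$, where $i_s$ is the first index minimising $\langle w_s,z_i\rangle$. Write $v=v(Z)$, $g=\|v\|\ge\gamma$ and $\Delta_s=w_s-sv$.

Since $v$ lies in the hull of $Z$, we have $\langle w_s,z_{i_s}-v\rangle\le0$. By Lemma 1, $\langle v,z_{i_s}-v\rangle\ge0$ and $\|z_{i_s}-v\|\le1$. Thus $\langle\Delta_s,z_{i_s}-v\rangle\le0$, and $\|\Delta_s\|^2\le s$ by induction. As $\langle w_s,v\rangle\ge sg^2$, this gives

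$$sg\le\|w_s\|\le sg+\sqrt s. \tag{4}$$

Let $h=\lfloor k/2\rfloor$, so that $h\ge17k/36\ge17\kappa$. We claim that $\Gamma_Z(w_s)\ge g/2$ for some $s$ with $h\le s<2h$. If not, then $\|w_{s+1}\|^2\le\|w_s\|^2+g\|w_s\|+1$ for all these $s$, whence

$$\|w_{s+1}\|\le\|w_s\|+\frac g2+\frac1{2hg}\le\|w_s\|+\frac{3g}4.$$

By (4) we would get $2hg\le hg+\sqrt h+3hg/4$. This means $hg^2\le16$, which is false.

The learner returns the first such $w_s$, a sum of fewer than $k$ training points. Its angle with $v$ is acute and has sine at most $\|\Delta_s\|/(sg)\le\sqrt{\kappa/h}$. The direction of $v$ is uniformly continuous by Lemma 1. Hence the jump is at most $2\arcsin\sqrt{\kappa/h}\le\pi\sqrt{\kappa/h}\le5\sqrt{\kappa/k}$. $\square$

Theorem 2 with $\Gamma=\gamma/2$ and Lemma 4 together determine the smallest possible jump.

> **Theorem 3 (Sparsity Versus Continuity).** *Let $\gamma\le1/2$ and $36\kappa\le k\le m/4$. Then*
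>
> $$\frac1{46}\sqrt{\frac\kappa k}\ \le\ \inf_A J(A)\ \le\ 5\sqrt{\frac\kappa k},$$
>
> *where $A$ ranges over the $k$-sparse learners that attain margin $\gamma/2$. The same bounds hold for compression schemes of size $k$ that attain margin $\gamma/2$.*

In this range, reducing the jumps to an angle $\varepsilon$ takes of order $\kappa/\varepsilon^2$ support vectors. Such a learner with only $O(\kappa)$ support vectors, the order guaranteed in [6], must turn by a constant angle under some arbitrarily small change of the data. The first part of Theorem 2 covers the other extreme: a uniformly continuous learner that attains a positive margin is not a compression scheme of size $m-1$, whatever the reconstruction maps.

## 5 Impact on Random Training Sets

The training sets found so far depend on the learner, and one may suspect that a random sample stays well away from trouble. To examine this we need a property with a scale. Under a continuous and consistent learner, the support vectors of a linearly independent training set remain support vectors under sufficiently small perturbations. We ask only that enough of them remain.

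**Definition 4 (Robust Selection).** A *selection rule* assigns a set of indices $S(Z)$ to each $Z\in\mathcal Z_\gamma$, possibly using a random seed independent of the data. It is *$\delta$-robust at $Z$* if, for every $Z'\in\mathcal Z_\gamma$ with $d(Z,Z')\le\delta$ and the same seed, the span of

$$\{z_i:i\in S(Z)\cap S(Z')\}$$

contains a classifier consistent with $Z$.

The support of the coefficient vector of any dual learner is a selection rule. We assume that rules are measurable in the seed.

**Theorem 4 (Size of Robust Support Sets).** *Let $\gamma\le1/\sqrt2$, $0<\delta\le1$ and $m\ge2$.*

1. *There is a distribution $\mathbf P$ of margin at least $\gamma$ such that every selection rule that is $\delta$-robust at $Z\sim\mathbf P^m$ with probability at least $1/2$ satisfies*
$$\mathbf E|S(Z)|\ge\tfrac15\,(m/6)^{\delta/3}.$$
2. *There is a randomised selection rule that is $\delta$-robust at every $Z\in\mathcal Z_\gamma$ for every seed and satisfies, for every such $Z$,*
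$$\mathbf E|S(Z)|\le6\kappa\,m^{72\kappa^2\delta}.$$

*Proof of the first part.* Let $L=\lceil2/\delta\rceil\le3/\delta$ and $q=(6/m)^{1/L}$. If $q>1/2$, the asserted bound is below $1/2$. It then holds for any $\mathbf P$, because a robust selection is non-empty. So assume $q\le1/2$.

For orthonormal $a,c$ and $\ell=0,\dots,L$, the point of *level* $\ell$ is

$$a\cos\frac{\pi\ell}{2L}+c\sin\frac{\pi\ell}{2L}.$$

These points have margin $1/\sqrt2$, and consecutive ones are less than $\delta$ apart. Let $\mathbf P$ give level $\ell$ a probability $\mu_\ell$ proportional to $q^\ell$. Then $\mu_L\ge q^L/2=3/m$, so the sample contains the point $c$ with probability at least $1-e^{-3}>19/20$.

Define $\nu_L=0$ and $\nu_\ell=q(1-\nu_{\ell+1})$ for $\ell<L$. Obtain $Z'$ from $Z$ by moving all points independently. A point of level $\ell$ moves up one level with probability $\nu_\ell\le q$. Otherwise it moves down one level, or stays if $\ell=0$. Then $d(Z,Z')\le\delta$. Since $\mu_\ell\nu_\ell=\mu_{\ell+1}(1-\nu_{\ell+1})$, the pairs $(Z,Z')$ and $(Z',Z)$ have the same law. Hence

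$$\Pr\big[i\in S(Z'),\ z_i\text{ moves down}\big]=\Pr\big[i\in S(Z),\ z_i\text{ moves up}\big]\le q\Pr[i\in S(Z)].$$

Every point of positive level moves. The probability that $S(Z)\cap S(Z')$ contains an index of positive level in $Z$ is therefore at most $2q\,\mathbf E|S(Z)|$.

Such an index must exist whenever the rule is robust at $Z$ and $c$ is in the sample, because multiples of $a$ err on $c$. Thus $2q\,\mathbf E|S(Z)|\ge1/2-1/20$. The claim follows from $1/q\ge(m/6)^{\delta/3}$. $\square$

*Proof of the second part.* Let $T=\lfloor3\kappa\rfloor$. The seed consists of independent exponential variables $\xi_{s,i}$ of rate $\lambda=2\ln m$, for $0\le s<T$ and $i\le m$. Given a sequence of indices $i_0,\dots,i_{s-1}$, write $w_s=z_{i_0}+\dots+z_{i_{s-1}}$ and give index $i$ the score

$$\xi_{s,i}-\langle w_s,z_i\rangle.$$

A sequence of length at most $T$ is *greedy* if each entry has maximal score given its predecessors. It is *admissible* if each entry comes within $\varepsilon=4T\delta$ of the maximum. If some $\xi_{s,i}$ exceeds one, the rule selects all indices and is trivially robust. Otherwise it selects the indices that occur in admissible sequences.

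In the latter case take a greedy sequence of length $T$ for $Z$. We claim that one of $w_0,\dots,w_T$ is consistent. If none were, each step would have $\langle w_s,z_{i_s}\rangle\le1$ and would increase $\|w_s\|^2$ by at most three. Adding one more misclassified point would give a sum of $T+1$ training points with squared norm at most $3(T+1)$. By the margin assumption that squared norm is at least $(T+1)^2\gamma^2$, contradicting $T+1>3\kappa$.

Passing to $Z'$ changes each inner product of two training points by at most $2\delta$, and so each score by at most $2T\delta$. The greedy sequence for $Z$ is therefore admissible for both $Z$ and $Z'$. This proves robustness.

It remains to bound the size. An exponential variable of rate $\lambda$ satisfies $\Pr[\xi\ge x-\varepsilon]\le e^{\lambda\varepsilon}\Pr[\xi\ge x]$ for all real $x$. Conditioning on the other scores, an index is at most $e^{\lambda\varepsilon}$ times as likely to come within $\varepsilon$ of the maximum as to attain it. Ties have probability zero, so the expected number of indices within $\varepsilon$ of the maximum is at most $e^{\lambda\varepsilon}$.

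Different steps use independent variables. Hence the expected number of admissible sequences of length $s$ is at most $e^{\lambda\varepsilon s}$. All indices are selected by default with probability at most $Tme^{-\lambda}=T/m$. Altogether

$$\mathbf E|S(Z)|\le T+Te^{\lambda\varepsilon T}\le2T\,m^{8T^2\delta}\le6\kappa\,m^{72\kappa^2\delta}.\qquad\square$$

Exponential shifts are a standard way to stabilise a maximum (see [13]), and the nearest relative of the first part is the logarithmic lower bound on the Lipschitz constant of soft-max functions in [4].

For a fixed margin, Theorem 4 shows that robustness at a fixed scale makes the support set polynomially large in $m$. If its expected size is to stay bounded, as that of the perceptron does, the tolerable perturbation is at most of order $1/\ln m$. This order can be attained.

## 6 Conclusion

The sparsity guarantee of [6] cannot be transferred to any continuous learner that must handle all large margin configurations in feature space. The failure of the SVM noted there is an instance of a general obstruction, and Theorem 3 gives the cost of approaching continuity. None of this says that continuous learners generalise badly. It says that their success cannot be explained by a worst case bound on the number of points they retain.

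Two questions remain. The exponents in Theorem 4 agree in their dependence on $\delta$ but not on $\gamma$. Also, Theorems 1 to 3 rely on high dimension, as they must, since in $n$ dimensions the SVM is $n$-sparse. For which particular kernels of infinite rank can a continuous and consistent learner be sparse?

## Footnotes

¹ For any fixed labels, passing from the normalised feature vectors to the $z_i$ is a bijective isometry, so Theorems 1 to 3 hold for every label pattern. In Theorem 4 the labels may be independent fair signs, regarded as part of the seed.
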